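\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf{1}}

\title{Structured Support Vector Machines and Optimal Decoding:\\
A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the task losses for which the structured Support Vector Machine
(SVM) can be made Fisher consistent by some rule for decoding its scores. They
are the modular metrics whose adjacency graph contains neither an induced cube
nor the complete bipartite graph $K_{3,3}$. This closes the gap between the
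necessary and the sufficient conditions of Nowak-Vila, Rudi and Bach. For every
other task loss, two distributions of full support have the same optimal scores
but different optimal predictions, and no symmetric change of the margins
prevents this.

We also find the best constant in a linear regret bound for every consistent
task. It is always $1$, $3/2$ or $2$, whatever the number of outputs, and two
small subgraphs decide which. Finally, we classify the unweighted graph metrics
for which the slack-rescaled SVM is consistent.
\end{abstract}

\section{Introduction}
A structured predictor is built in two stages. In \emph{training}, scores for
the outputs are fitted by minimising a convex surrogate. In \emph{decoding}, the
scores are turned into a prediction. The structured Support Vector Machine
(SVM)~\cite{TGK03,TJHA05} trains with a hinge loss whose margins are the task
loss, and usually decodes by taking the highest score. Either stage can make it
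inconsistent. A faulty decoder can be replaced without retraining, whereas
information discarded by the surrogate cannot be recovered.

It has been open which task losses suffer the second kind of failure.
Nowak-Vila, Rudi and Bach~\cite{NRB22} showed that a symmetric loss can escape
it only if it is a metric in which every three outputs have a median. They
proved consistency for tree metrics, leaving a gap between the two conditions.
Fei and Luo~\cite{FL26} recently showed that the median condition is not
sufficient for the highest-score decoder.

We settle the question for arbitrary loss matrices and arbitrary decoders. Having
fixed notation (\S\ref{sec:background}), we show that the only obstructions
beyond the median condition are a cube and a $K_{3,3}$ (\S\ref{sec:class}). We
then construct a decoder for each remaining task and prove that its regret
constant is the best possible for that task (\S\ref{sec:regret}). Next we treat
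the slack-rescaled SVM on unweighted graphs (\S\ref{sec:slack}). We close by
applying the criteria to several common losses (\S\ref{sec:examples}).

\section{Losses for Structured Prediction}\label{sec:background}
Let $\Ycal$ be a set of $k\ge2$ \emph{outputs}. A \emph{task loss} gives the cost
$L(z,y)$ of predicting $z$ when the label is $y$. We assume only that $L(y,y)=0$
and that $L(z,y)>0$ for $z\ne y$. We write $L_z\in\RR^k$ for the vector
$(L(z,y))_{y\in\Ycal}$. For a distribution $q$ over $\Ycal$, the \emph{Bayes
risk} and the \emph{regret} of $z$ are
\[
 L^*(q)=\min_{z}\inner{q}{L_z},\qquad
 \reg_L(z,q)=\inner{q}{L_z}-L^*(q).
\]
An output with zero regret is \emph{Bayes} for $q$. The point mass at $y$ is
$\delta_y$. A \emph{pair distribution} is one of the form
$\mu_{uv}=(\delta_u+\delta_v)/2$, where $u=v$ is allowed.

A \emph{margin matrix} $\Delta$ is a non-negative $k\times k$ matrix with zero
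diagonal. It defines the hinge loss of a score vector $f\in\RR^k$ by
\begin{equation}\label{eq:hinge}
 \ell_\Delta(f,y)=\max_{z\in\Ycal}\,\{\Delta(z,y)+f_z-f_y\}.
\end{equation}
The structured SVM uses $\ell_L$, that is, $\Delta=L$. The regret of a surrogate
$\ell$ is
\[
 \reg_\ell(f,q)=\inner{q}{\ell(f,\cdot)}-\inf_{g}\inner{q}{\ell(g,\cdot)}.
\]
Our surrogates are polyhedral and non-negative, so the infimum is attained. We
call $f$ \emph{optimal} for $q$ when its regret is zero. A \emph{decoder} is any
map $\psi:\RR^k\to\Ycal$.

\subsection{Metrics and Their Graphs}
When $L$ is a metric, the \emph{interval} between two outputs is
\[
 I(u,v)=\{z\in\Ycal: L(u,z)+L(z,v)=L(u,v)\}.
\]
This is the set of Bayes outputs for $\mu_{uv}$. More generally, if several
intervals have a common point, their intersection is the set of Bayes outputs for
any positive mixture of the corresponding pair distributions.

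A \emph{median} of $u,v,w$ is a point of $I(u,v)\cap I(v,w)\cap I(u,w)$. The
metric is \emph{modular} if every triple has a median, which need not be unique.
Distinct outputs are \emph{adjacent} if $I(u,v)=\{u,v\}$. This defines a graph
$G_L$, whose edges may have different lengths.

A \emph{cube} is an induced subgraph on eight vertices
$x_1,\dots,x_4,y_1,\dots,y_4$ whose edges are $x_iy_j$ for $i\ne j$. It is the
graph of the ordinary three-dimensional cube. We write $K_{m,n}$ for the complete
bipartite graph and $K_{3,3}^-$ for $K_{3,3}$ with one edge removed.

We call a task loss \emph{admissible} if it is a modular metric and $G_L$
contains neither a cube nor a $K_{3,3}$.

\section{Fisher Consistency with Decoding}\label{sec:consistency}
A surrogate is \emph{Fisher consistent} for $L$ if there is a decoder $\psi$ such
that $\psi(f)$ is Bayes for $q$ whenever $f$ is optimal for $q$. For the 0-1 loss,
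$\ell_L$ is the multiclass hinge loss~\cite{CS01}. This is inconsistent when
$k>2$, although it succeeds on distributions with a \emph{dominant} label, one of
probability above $1/2$~\cite{Zhang04,Liu07,TB07}.

The freedom to choose $\psi$ matters. With a suitable decoder, the multiclass
hinge loss is consistent for classification with a reject option~\cite{RTA15}.
The structured SVM is consistent for every tree metric~\cite{NRB22}, even though
the highest-score decoder fails on every tree other than a path~\cite{FL26}.

\subsection{Consistency of the Structured Hinge Loss}\label{sec:class}

\begin{theorem}[Classification]\label{thm:class}
For any task loss $L$ the following are equivalent.
\begin{enumerate}
\item[(i)] $L$ is admissible.
\item[(ii)] $\ell_L$ is Fisher consistent for $L$.
\item[(iii)] $\ell_\Delta$ is Fisher consistent for $L$ for some symmetric margin
matrix $\Delta$.
\item[(iv)] For Lebesgue-almost every $q$, each $f$ that is optimal for $q$ under
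$\ell_L$ attains its highest score only at Bayes outputs.
\end{enumerate}
Suppose $L$ is not admissible, and $\Delta$ is either symmetric or equal to $L$.
Then there are two distributions of full support with the same set of
$\ell_\Delta$-optimal scores and with different, unique Bayes outputs.
\end{theorem}

Necessity is proved in Appendix~\ref{app:nec} and sufficiency in
Appendix~\ref{app:suff}. Both use the metric facts in Appendix~\ref{app:metric}.

The argument runs as follows. Distributions with a dominant label force $L$ to be
a metric. Minimising the hinge risk is then a linear program over
\begin{equation}\label{eq:P}
 P=\{a\in\RR^k: a_u+a_v\ge L(u,v)\ \text{ for all } u,v\in\Ycal\},
\end{equation}
where the constraints with $u=v$ say that $a\ge0$. This reduction also underlies
\cite{NRB22}. The minimal points of $P$ form the \emph{tight span} of
$L$~\cite{Isbell64,Dress84}. Each $L_z$ is a vertex of $P$, and consistency
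requires that there be no others. For admissible $L$ we slice an arbitrary
feasible direction at $L_z$ into its level sets. Each slice turns out to be no
better than a move towards outputs at most two edges from $z$. Hence no point of
$P$ improves on a Bayes output.

The last assertion of the theorem shows that the failure for other losses is not
a matter of ties or zero probabilities. It persists if the learner selects a
particular optimal score from the set of minimisers, or decodes at random.

The theorem also answers a question in metric graph theory. A connected graph has
the \emph{double-pairing property} if every finite list of vertices, with each
entry repeated twice, can be split into pairs whose intervals share a point.
Trees~\cite{GZ94} and cube-free median graphs~\cite{MMR98} have this property.
B\'en\'eteau, Chalopin, Chepoi and Vax\`es~\cite{BCCV24} gave a local
reformulation of it and placed its recognition in co-NP.

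\begin{corollary}\label{cor:pair}
A finite connected graph has the double-pairing property if and only if it is
modular and contains neither a cube nor a $K_{3,3}$. In particular, the property
can be recognised in polynomial time.
\end{corollary}

\subsection{Regret Bound}\label{sec:regret}
Consistent polyhedral surrogates admit linear regret bounds, with constants that
depend on the problem~\cite{FW21,FFW24}. We now compute the best constant for the
structured SVM. Let $\kappa(L)$ be the infimum of the numbers $C$ for which some
decoder satisfies
\begin{equation}\label{eq:regret}
 \reg_L(\psi(f),q)\le C\,\reg_{\ell_L}(f,q)\qquad\text{for all } f \text{ and } q.
\end{equation}
Averaging \eqref{eq:regret} over inputs gives the same bound between the excess
risks of any measurable score function.

\begin{theorem}[Optimal Regret Constant]\label{thm:regret}
If $L$ is not admissible then $\kappa(L)=\infty$. If $L$ is admissible then
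\[
 \kappa(L)=\begin{cases}
 1 & \text{if $G_L$ contains no $K_{2,3}$,}\\
 3/2 & \text{if $G_L$ contains a $K_{2,3}$ but no $K_{3,3}^-$,}\\
 2 & \text{if $G_L$ contains a $K_{3,3}^-$.}
 \end{cases}
\]
The constant is attained by a decoder that solves $O(k)$ linear programs of size
polynomial in $k$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The decoder finds a mixture of outputs
whose loss on each label is at most half the hinge loss on that label. We show
that a mixture of four outputs always suffices, and the heaviest of them then
gives the constant $2$. Thus no sequence of tasks approaches inconsistency
gradually. Either every decoder fails, or some decoder loses a factor of at most
two.

\subsection{Slack Rescaling}\label{sec:slack}
The other structured SVM of \cite{TJHA05} multiplies by the task loss instead of
adding it:
\[
 \ell^{\mathrm s}(f,y)=\max_{z\in\Ycal}\,L(z,y)\,(1+f_z-f_y).
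\]
On unweighted graphs it is consistent for far fewer tasks.

\begin{theorem}\label{thm:slack}
Let $L$ be the shortest-path metric of a connected graph with unit edge lengths.
Then $\ell^{\mathrm s}$ is Fisher consistent for $L$ if and only if the graph is
$K_{1,n}$ or $K_{2,n}$ for some $n\ge1$.
\end{theorem}

Appendix~\ref{app:slack} contains the proof.

\section{Examples}\label{sec:examples}

\paragraph{Additive Losses}
Suppose an output has several components, each with at least two values, and $L$
is a sum of metrics on the components. Then $G_L$ is the Cartesian product of
their graphs. With three or more components it contains a cube, so no decoder is
consistent.

For the Hamming loss on three bits, give score $1$ to the four strings of even
weight and score $0$ to the rest. This vector is optimal for every distribution
that puts mass $0.4$ on one even string and $0.2$ on each of the other three.
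These four distributions have four different unique Bayes outputs.

A sum of two tree metrics has coordinatewise medians, and its graph has no cube
and no $K_{2,3}$. Hence $\kappa=1$ for such a sum.

\paragraph{Classes with Generic Outputs}
Take $n\ge3$ specific classes and $m$ generic outputs, such as ``none'' or
``several''. Confusing a specific output with a generic one costs $1$, and all
other mistakes cost $2$. For $m=0$ this is a multiple of the 0-1 loss, which is
not modular. For $m\ge1$ it is the modular metric of $K_{m,n}$. As $m$ runs
through $0,1,2,3$, the constant $\kappa$ takes the values $\infty,1,3/2,\infty$.

Both forbidden graphs have at least six vertices, so the median condition of
\cite{NRB22} is sufficient for $k\le5$. It is insufficient for $K_{3,3}$.
Deleting one edge from $K_{3,3}$ leaves a modular graph, for which $\kappa=2$.

\paragraph{Rankings and Ordinal Labels}
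The rankings $123$, $231$ and $312$ have no median in the Kendall distance, so
that loss is not admissible on three or more items. For the absolute error on
$\{1,\dots,k\}$, margin rescaling has $\kappa=1$, while slack rescaling is
inconsistent under every decoder once $k\ge4$.

\section{Conclusion and Discussion}
The consistency of the structured SVM under an unrestricted decoder is decided by
medians of triples and two forbidden subgraphs. Two smaller subgraphs then fix
its best regret constant. Among modular metrics, neither answer depends on the
edge lengths. Outside the admissible class, the surrogate itself loses the
information needed for a Bayes prediction.

\subsection{Future Work}
Theorem~\ref{thm:class} does not cover asymmetric margins that differ from the
task loss, and Theorem~\ref{thm:slack} covers only unit edge lengths. Our decoders
also list all $k$ outputs. It would be useful to know when their constants can be
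attained using only loss-augmented inference.

\appendix

\section{Proofs for Modular Metrics}\label{app:metric}
Throughout this appendix $L$ is a modular metric. We repeatedly use the
equivalence
\begin{equation}\label{eq:between}
 y\in I(z,u),\ u\in I(z,v)\quad\Longleftrightarrow\quad
 y\in I(z,v),\ u\in I(y,v),
\end{equation}
both sides of which say that $L(z,v)=L(z,y)+L(y,u)+L(u,v)$.

Let $A_z(v)$ be the set of neighbours of $z$ that lie in $I(z,v)$. It is empty
only for $v=z$, since a point of $I(z,v)\setminus\{z\}$ closest to $z$ is adjacent
to $z$. By \eqref{eq:between}, $u\in I(z,v)$ implies $A_z(u)\subseteq A_z(v)$.

The first lemma collects standard facts (compare \cite{Bandelt85}). We prove them
to keep the argument self-contained.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $z\in I(u,v)$ if and only if $A_z(u)\cap A_z(v)=\emptyset$.
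\item[(b)] If $y$ is adjacent to $z$, then $L(y,v)-L(z,v)$ equals $-L(z,y)$ when
$y\in A_z(v)$ and $L(z,y)$ otherwise. Hence every path of two edges is a shortest
path, and $G_L$ has no triangles.
\item[(c)] Opposite edges of a $4$-cycle have equal length. Hence all edges of a
$K_{2,3}$ have equal length.
\item[(d)] Any two distinct $y_1,y_2\in A_z(v)$ have a common neighbour in
$I(z,v)\setminus\{z\}$.
\item[(e)] If $x\ne z$ have a common neighbour, then $I(z,x)$ consists of $z$, $x$
and their common neighbours.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y\in A_z(u)\cap A_z(v)$, the route through $y$ gives
$L(u,v)\le L(u,z)+L(z,v)-2L(z,y)$. If the intersection is empty, a median $m$ of
$z,u,v$ has $A_z(m)=\emptyset$, so $z=m\in I(u,v)$.

(b) The first case is the definition of $A_z(v)$. The second follows from (a),
since $A_z(y)=\{y\}$.

(c) By (b), consecutive lengths satisfy $t_1+t_2=t_3+t_4$ and $t_2+t_3=t_4+t_1$.

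(d) Put $t_i=L(z,y_i)$ and $r=L(z,v)$, and let $x$ be a median of $y_1,y_2,v$. As
$L(y_1,y_2)=t_1+t_2$ and $L(y_i,v)=r-t_i$, we get
\[
 L(x,y_1)=t_2,\qquad L(x,y_2)=t_1,\qquad L(x,v)=r-t_1-t_2.
\]
The triangle inequality then gives $L(z,x)=t_1+t_2$ and $x\in I(z,v)$. The same
calculation shows that $L(z,u)\ge t_1+t_2$ whenever $y_1,y_2\in A_z(u)$.

Now take $u\in I(y_1,x)$ and put $s=L(y_1,u)$. Then $y_1\in A_z(u)$ and
$L(z,u)=t_1+s$. If $y_2\in A_z(u)$, then $s\ge t_2$ and so $u=x$. Otherwise (b)
gives $L(y_2,u)=t_1+t_2+s$, while the route through $x$ has length $t_1+t_2-s$.
In that case $u=y_1$. Thus $x$ is adjacent to $y_1$, and by symmetry to $y_2$.

(e) Common neighbours lie in $I(z,x)$ by (b). Let $y_1$ be one, and let
$y\in A_z(x)\setminus\{y_1\}$. By (d), $y$ and $y_1$ have a common neighbour
$x'\in I(z,x)\setminus\{z\}$. By (b) and \eqref{eq:between},
$x'\in I(y_1,x)=\{y_1,x\}$, so $x'=x$. Hence all of $A_z(x)$ is adjacent to $x$.
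Finally, if $u\in I(z,x)\setminus\{z\}$ and $y\in A_z(u)$, then
$u\in I(y,x)=\{y,x\}$.
\end{proof}

As there are no triangles, to exhibit a cube it is enough to find distinct
$y_1,\dots,y_4$ and outputs $x_1,\dots,x_4$ with $x_i$ adjacent to $y_j$ exactly
when $i\ne j$.

\begin{lemma}\label{lem:hex}
Suppose $G_L$ has no cube. Let $y_1,y_2,y_3$ be distinct neighbours of $z$, and
let $x_1,x_2,x_3$ be such that $x_i$ is adjacent to $y_j$ exactly when $i\ne j$.
Then $x_1,x_2,x_3$ have a common neighbour, and each of their common neighbours
is adjacent to $z$.
\end{lemma}

\begin{proof}
Put $t_i=L(z,y_i)$. No $x_i$ equals $z$, so Lemma~\ref{lem:basic}(c) gives
$L(x_i,y_j)=t_l$ whenever $\{i,j,l\}=\{1,2,3\}$. By part (e),
$y_3\notin A_z(x_3)$, so part (b) gives $L(y_3,x_3)=t_1+t_2+t_3$. The paths
$y_3x_1y_2x_3$ and $y_3x_2y_1x_3$ have this length. Thus
$x_1,x_2\in A_{y_3}(x_3)$.

By part (d), $x_1$ and $x_2$ have a common neighbour
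$m\in I(y_3,x_3)\setminus\{y_3\}$. By \eqref{eq:between}, $m\in A_{x_1}(x_3)$.
Since $x_1$ and $x_3$ share the neighbour $y_2$, part (e) shows that $m$ is
adjacent to $x_3$.

If any common neighbour $m$ were not adjacent to $z$, then $(x_1,x_2,x_3,z)$ and
$(y_1,y_2,y_3,m)$ would form a cube.
\end{proof}

\begin{lemma}\label{lem:triple}
Suppose $G_L$ has no cube. Any three distinct $y_1,y_2,y_3\in A_z(v)$ have a
common neighbour in $I(z,v)\setminus\{z\}$.
\end{lemma}

\begin{proof}
Take a counterexample with $L(z,v)$ as small as possible over all $z$ and $v$. By
Lemma~\ref{lem:basic}(d), there are $x_i\in I(z,v)\setminus\{z\}$ adjacent to
$y_j$ for $j\ne i$. As this is a counterexample, $x_i$ is not adjacent to $y_i$.
Lemma~\ref{lem:hex} gives a common neighbour $m$ of $z,x_1,x_2,x_3$.

Since $m\in I(z,x_i)$, equivalence \eqref{eq:between} gives $m\in I(z,v)$ and
$x_i\in A_m(v)$. The $x_i$ are distinct and $L(m,v)<L(z,v)$. By minimality they
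have a common neighbour $w\in I(m,v)\setminus\{m\}$. By Lemma~\ref{lem:hex}, $w$
is adjacent to $z$. But \eqref{eq:between} puts the third point $m$ in $I(z,w)$,
which is a contradiction.
\end{proof}

The next lemma is a local Helly property. For unit edge lengths it is closely
related to the description of bipartite Helly graphs in \cite{BDS87}.

\begin{lemma}\label{lem:helly}
Suppose $G_L$ has no cube. Let $S\subseteq\Ycal$ be non-empty, with
$A_z(u)\cap A_z(v)\neq\emptyset$ for all $u,v\in S$. Then
$\bigcap_{v\in S}A_z(v)\ne\emptyset$.
\end{lemma}

\begin{proof}
Otherwise take a minimal subfamily $A_z(v_1),\dots,A_z(v_n)$ with empty
intersection. Then $n\ge3$, and there are distinct $y_1,\dots,y_n$ with
$y_j\in A_z(v_i)$ exactly when $i\ne j$. No point of $I(z,v_i)\setminus\{z\}$ is
adjacent to $y_i$, since that would put $y_i$ in $A_z(v_i)$.

If $n=3$, Lemma~\ref{lem:basic}(d) gives $x_i\in I(z,v_i)\setminus\{z\}$ adjacent
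to $y_j$ exactly when $j\ne i$. By Lemma~\ref{lem:hex}, $z,x_1,x_2,x_3$ have a
common neighbour. It lies in all three sets $A_z(v_i)$, a contradiction.

If $n\ge4$, Lemma~\ref{lem:triple} gives, for each $i\le4$, a point
$x_i\in I(z,v_i)\setminus\{z\}$ adjacent to the three $y_j$ with $j\le4$ and
$j\ne i$. These points form a cube with $y_1,\dots,y_4$.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose $L$ is admissible and $y_1,y_2,y_3\in A_z(u)$ are distinct. Then they have
exactly one common neighbour $x\ne z$. Every $v$ with $y_1,y_2,y_3\in A_z(v)$
satisfies $x\in I(z,v)$ and $A_z(v)=A_z(x)$.
\end{lemma}

\begin{proof}
Existence follows from Lemma~\ref{lem:triple}, and a second such neighbour would
complete a $K_{3,3}$. Applying Lemma~\ref{lem:triple} to $v$ therefore gives
$x\in I(z,v)$, so $A_z(x)\subseteq A_z(v)$.

Suppose $y_4\in A_z(v)\setminus A_z(x)$, so that $y_4$ is not adjacent to $x$. Put
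$x_4=x$. For $i\le3$, Lemma~\ref{lem:triple} gives $x_i\ne z$ adjacent to the
three $y_j$ with $j\ne i$. If $x_i$ were also adjacent to $y_i$, uniqueness would
give $x_i=x$, although $x_i$ is adjacent to $y_4$. So these points form a cube, a
contradiction.
\end{proof}

\section{Proof of Necessity}\label{app:nec}
For a margin matrix $\Delta$, define
\[
 R=\{a\in\RR^k:\ \ell_\Delta(f,\cdot)\le 2a\ \text{ for some } f\}.
\]
This set is a projection of a polyhedron, so it is a polyhedron. It lies in
$\RR_+^k$ and satisfies $R+\RR_+^k=R$. The least hinge risk at $q$ is
$2\min_{a\in R}\inner{q}{a}$.

\begin{lemma}\label{lem:LP}
If $\Delta$ is symmetric then
$R=\{a: a_u+a_v\ge\Delta(u,v)\text{ for all }u,v\}$, and
$\ell_\Delta(-a,\cdot)\le2a$ for every $a\in R$.
\end{lemma}

\begin{proof}
Choosing $z=v$ in $\ell_\Delta(f,u)$ and $z=u$ in $\ell_\Delta(f,v)$ shows that
their sum is at least $2\Delta(u,v)$. Conversely, if $a$ satisfies the
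inequalities then $\Delta(z,y)-a_z+a_y\le 2a_y$ for all $z$ and $y$.
\end{proof}

The \emph{cell} of a vertex $a$ of $R$ is the set of distributions $q$ for which
$a$ minimises $\inner{q}{\cdot}$ over $R$. The cells are sections of the normal
cones at the vertices. They cover the simplex, and each has non-empty interior in
it. For $q$ in that interior, $a$ is the unique minimiser. The optimal scores are
then exactly those with $\ell_\Delta(f,\cdot)=2a$.

\begin{lemma}\label{lem:cells}
Let $\Delta$ be symmetric or equal to $L$. If every cell has an output that is
Bayes throughout the cell, then $L$ is admissible.
\end{lemma}

\begin{proof}
\emph{Step 1: $L$ is a metric.} Fix $y\ne u$ and put
$D=(\Delta(y,u)+\Delta(u,y))/2$. Every $a\in R$ has $a_y\ge0$ and $a_y+a_u\ge D$.
Both bounds are attained together by taking $f_y-f_u=\Delta(u,y)$ and all other
scores very negative.

Consider a cell containing $\frac23\delta_y+\frac13\delta_u$. Its vertex minimises
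$a_y+(a_y+a_u)$, so it attains both bounds. The cell therefore contains $\delta_y$
and $\mu_{yu}$. The only Bayes output for $\delta_y$ is $y$, so $y$ is Bayes for
$\mu_{yu}$. This says that
\[
 L(y,u)\le L(z,y)+L(z,u)\qquad\text{for all } z.
\]
Taking $z=u$, and then exchanging $y$ and $u$, gives symmetry. The display is then
the triangle inequality. In particular, $\Delta$ is symmetric in either case.

\emph{Step 2: tight pairs share a point.} By Lemma~\ref{lem:LP}, each normal cone
is generated by vectors $\delta_u+\delta_v$. So each cell is a convex hull of pair
distributions, and
\begin{equation}\label{eq:mix}
 \text{every $q$ is a mixture of some $\mu_{uv}$ whose intervals share a point.}
\end{equation}
Let $U\subseteq\Ycal$, and let $a\in\RR^U$ satisfy $a_u+a_v\ge L(u,v)$ for all
$u,v\in U$. Call a pair \emph{tight} if equality holds. We claim that the
intervals of the tight pairs share a point.

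Let $q$ be the average of $\mu_{uv}$ over the tight pairs. Use \eqref{eq:mix} to
write $q=\sum\lambda_{uv}\mu_{uv}$, with a point $z$ in all the intervals that
occur. These pairs lie in $U$, so
\[
 \inner{q}{L_z}=\tfrac12\sum\lambda_{uv}L(u,v)\le\inner{q}{a}.
\]
The left side is the average of $\frac12(L(z,u)+L(z,v))$ over the tight pairs. The
right side is the average of $\frac12L(u,v)$ over them. The triangle inequality
now forces $z\in I(u,v)$ for every tight pair.

\emph{Step 3: $L$ is modular.} For distinct $u,v,w$, put
$a_u=\frac12(L(u,v)+L(u,w)-L(v,w))$, and define $a_v,a_w$ similarly. These numbers
are non-negative and all three pairs are tight. Step 2 gives a median, so
Lemma~\ref{lem:basic} now applies.

\emph{Step 4: there is no $K_{3,3}$.} All its edges would have the same length
$t$, and two vertices on the same side would be $2t$ apart. Apply Step 2 with
$a\equiv t$. The resulting point lies between any two vertices on the same side,
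so its distance to all six vertices is $t$. By Lemma~\ref{lem:basic}(b), no point
is equidistant from two adjacent outputs.

\emph{Step 5: there is no cube.} Suppose $x_1,\dots,x_4,y_1,\dots,y_4$ form one.
Number them so that $L(y_1,y_2)$ is the largest distance among the $y_i$. Parallel
edges of the cube have equal length, so $L(y_3,y_4)=L(y_1,y_2)$. Step 2, with
$a\equiv L(y_1,y_2)/2$ on the $y_i$, gives $w\in I(y_1,y_2)\cap I(y_3,y_4)$. By
Lemma~\ref{lem:basic}(e), $w$ is adjacent to all four $y_i$. In particular, it is
none of the $x_i$.

Any two of the $y_i$ now form a $K_{2,3}$ with $w$ and two of the $x_j$. These
subgraphs are linked through their edges at $w$, so all their edges have one
length $t$. The five points $x_1,\dots,x_4,w$ pairwise share a neighbour and are
therefore pairwise $2t$ apart. Step 2 with $a\equiv t$ gives a point $w'$ between
any two of them. By Lemma~\ref{lem:basic}(e), $w'$ is adjacent to all five, so it
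is none of the $y_i$. Then $\{y_1,y_2,w'\}$ and $\{x_3,x_4,w\}$ form a $K_{3,3}$,
contradicting Step 4.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:class}]
Let $L$ be inadmissible, and let $\Delta$ be symmetric or equal to $L$. By
Lemma~\ref{lem:cells}, some cell has no output that is Bayes throughout it. The
vectors $L_z$ are distinct, so the distributions with a unique Bayes output form a
dense open set. If all those in the interior of the cell had the same Bayes
output, it would be Bayes on the whole cell by continuity.

The interior therefore contains two non-empty open sets with different unique
Bayes outputs. All distributions in these sets have full support and the same
optimal scores. This proves the last assertion of the theorem and rules out (ii),
(iii) and (iv).
\end{proof}

\section{Proof for Consistency}\label{app:suff}
In this appendix and the next, $L$ is admissible and $\Delta=L$. Then $R$ is the
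polyhedron $P$ of \eqref{eq:P}.

Fix an output $z$. A \emph{core} at $z$ is a non-empty set that is the
intersection of one or more of the sets $A_z(v)$. Every single neighbour $y$ of
$z$ forms a core, since $A_z(y)=\{y\}$. By Lemma~\ref{lem:block}, two sets
$A_z(v)$ that share three elements are equal. So a core with at least three
elements is itself one of these sets, and no other core contains it. Consequently,
\begin{equation}\label{eq:chain}
 \text{a chain of distinct cores has at most three members,}
\end{equation}
and if it has three, their sizes are $1$, $2$ and at least $3$.

For a core $T$, define $\chi_T\in\RR^k$ by
\[
 \chi_T(v)=\begin{cases}
 -1&\text{if } T\subseteq A_z(v),\\
 +1&\text{if } T\cap A_z(v)=\emptyset,\\
 0&\text{otherwise.}
 \end{cases}
\]
We write $\chi_y$ for $\chi_{\{y\}}$. Lemma~\ref{lem:basic}(b) and the definition
give
\begin{equation}\label{eq:small}
 L_y=L_z+L(z,y)\,\chi_y,\qquad
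 \chi_{\{y_1,y_2\}}=\tfrac12(\chi_{y_1}+\chi_{y_2}).
\end{equation}

\begin{lemma}\label{lem:local}
If $z$ is Bayes for $q$, then $\inner{q}{\chi_T}\ge0$ for every core $T$ at $z$.
\end{lemma}

\begin{proof}
For $|T|\le2$ this follows from \eqref{eq:small}. For $|T|\ge3$, apply
Lemma~\ref{lem:block} to three elements of $T$ to obtain $x$ with $A_z(x)=T$. By
Lemma~\ref{lem:basic}(e) and (c), both $z$ and $x$ are joined to every element of
$T$ by edges of one length $t$. We claim that
\[
 L(x,v)-L(z,v)\le 2t\,\chi_T(v)\qquad\text{for all } v.
\]
If $T\subseteq A_z(v)$, then $x\in I(z,v)$ and the left side is $-2t$. If some
$y\in T$ lies in $A_z(v)$, then $L(x,v)\le t+L(y,v)=L(z,v)$. In every case the left
side is at most $L(x,z)=2t$. This proves the claim, and hence
$2t\inner{q}{\chi_T}\ge\inner{q}{L_x-L_z}\ge0$.
\end{proof}

\begin{lemma}\label{lem:slice}
For every $a\in P$ and every $z$, there are cores
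$T_1\subsetneq\dots\subsetneq T_j$ at $z$, with $j\ge0$, and numbers $c_i>0$ such
that
\begin{equation}\label{eq:slice}
 a\ \ge\ L_z+\sum_{i=1}^j c_i\,\chi_{T_i}.
\end{equation}
\end{lemma}

\begin{proof}
Put $h=a-L_z$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:h}
 A_z(u)\cap A_z(v)=\emptyset\quad\Longrightarrow\quad h_u+h_v\ge0 .
\end{equation}
For $s\ge0$, let $S_s=\{v:h_v<-s\}$ and $g_s(v)=\one[h_v>s]-\one[h_v<-s]$, so that
$h=\int_0^\infty g_s\,ds$. If $S_s$ is empty then $g_s\ge0$. Otherwise,
\eqref{eq:h} and Lemma~\ref{lem:helly} show that $T(s)=\bigcap_{v\in S_s}A_z(v)$
is a core.

We claim that $g_s\ge\chi_{T(s)}$. Both sides equal $-1$ on $S_s$, and $g_s\ge0$
elsewhere. It remains to consider $v$ with $A_z(v)\cap T(s)=\emptyset$. By
Lemma~\ref{lem:helly} applied to $S_s\cup\{v\}$, the set $A_z(v)$ is disjoint from
$A_z(u)$ for some $u\in S_s$. Then $h_v\ge-h_u>s$, so $g_s(v)=1$.

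As $s$ increases, $S_s$ shrinks and $T(s)$ grows. The cores $T(s)$ therefore form
a chain, and integrating over $s$ proves \eqref{eq:slice}.
\end{proof}

Each $L_z$ belongs to $P$ by the triangle inequality. Applying
Lemmas~\ref{lem:local} and~\ref{lem:slice} at a Bayes output gives
\begin{equation}\label{eq:value}
 \min_{a\in P}\inner{q}{a}=L^*(q)\qquad\text{for all } q.
\end{equation}
It follows that
\begin{equation}\label{eq:hull}
 P=\conv\{L_z:z\in\Ycal\}+\RR_+^k .
\end{equation}
Indeed, the right side is contained in $P$. A point of $P$ outside it would be
strictly separated from it by a non-negative vector, contradicting
\eqref{eq:value}.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:class}]
Given $f$, the vector $\frac12\ell_L(f,\cdot)$ lies in $P$. By \eqref{eq:hull},
there is a distribution $\pi$ over outputs with
$\sum_z\pi_zL_z\le\frac12\ell_L(f,\cdot)$. By \eqref{eq:value}, for every $q$,
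\begin{equation}\label{eq:pi}
 \reg_{\ell_L}(f,q)\ \ge\ 2\sum_z\pi_z\reg_L(z,q).
\end{equation}
Decoding $f$ to any output in the support of $\pi$ proves (ii), and therefore
(iii).

Almost every $q$ has full support and a unique Bayes output $z$. For such $q$,
\eqref{eq:hull} shows that $L_z$ is the unique minimiser over $P$. Every optimal
$f$ then has $\ell_L(f,z)=0$, so $f_z\ge f_y+L(y,z)$ for all $y$. This proves
(iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
A one-vertex graph is trivial, so let $L$ be the metric of a larger graph. The
double-pairing property gives \eqref{eq:mix} for rational $q$. Steps 2--5 of
Lemma~\ref{lem:cells} use it only for such $q$, so $L$ is admissible.

Conversely, let $L$ be admissible. Let $q$ be the empirical distribution of a list
$v_1,\dots,v_n$, and let $z$ be Bayes for $q$. By \eqref{eq:value} and linear
programming duality, $q$ is a mixture of distributions $\mu_{uv}$ with
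$z\in I(u,v)$. Split the weight of each $\mu_{uv}$ equally between $(u,v)$ and
$(v,u)$, spread it evenly over the corresponding list entries, and multiply by
$n$. This gives a doubly stochastic matrix supported on the pairs $(i,j)$ with
$z\in I(v_i,v_j)$. By Birkhoff's theorem its support contains a permutation
$\sigma$. The pairs $(v_i,v_{\sigma(i)})$ use each entry twice, and all their
intervals contain $z$.
\end{proof}

\section{Proof for Regret Bounds}\label{app:regret}
A finite constant in \eqref{eq:regret} implies consistency, so
$\kappa(L)=\infty$ for inadmissible $L$. We prove the rest of
Theorem~\ref{thm:regret}.

\paragraph{A face of small dimension}
Given $f$, let $b$ be the lexicographically smallest point of $P$ with
$b\le\frac12\ell_L(f,\cdot)$. No coordinate of $b$ can be decreased within $P$, so
each occurs in a tight constraint. Let $p$ be the average of $\mu_{uv}$ over the
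tight constraints. Then $p$ has full support, and $b$ minimises $\inner{p}{\cdot}$
over $P$. By \eqref{eq:hull}, the set of all minimisers is the face
\[
 F=\conv\{L_z: z\text{ is Bayes for } p\}.
\]

Fix any $z$ that is Bayes for $p$, and apply Lemma~\ref{lem:slice} to $a\in F$. We
have $\inner{p}{a}=\inner{p}{L_z}$, while $\inner{p}{\chi_{T_i}}\ge0$ by
Lemma~\ref{lem:local}. As $p$ has full support, this forces
\begin{equation}\label{eq:face}
 a=L_z+\sum_i c_i\chi_{T_i},\qquad \inner{p}{\chi_{T_i}}=0\ \text{ for all } i.
\end{equation}
Let $J$ be the largest number of members in a chain of cores at any output. By
\eqref{eq:face}, finitely many affine spaces of dimension at most $J$ cover the
convex set $F$. Hence $\dim F\le J$.

\paragraph{The upper bounds $2$ and $3/2$}
Let $\pi$ be the lexicographically smallest distribution with $\sum_z\pi_zL_z=b$.
It is a vertex of the polytope of such distributions. The vectors $L_z$ in its
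support are therefore affinely independent, and they lie in $F$. So the support
has at most $J+1$ elements. Decode $f$ to an output of largest weight. By
\eqref{eq:pi}, this decoder satisfies \eqref{eq:regret} with $C=(J+1)/2$, which is
at most $2$ by \eqref{eq:chain}.

Suppose $J=3$. Then at some $z$, a core $\{y_1,y_2\}$ is contained in a larger
core, which has a further element $y_3$. Lemma~\ref{lem:triple} gives a common
neighbour $x\ne z$ of $y_1,y_2,y_3$. Since $\{y_1,y_2\}$ is a core, some $A_z(v)$
contains $y_1$ and $y_2$ but not $y_3$. Lemma~\ref{lem:basic}(d) gives a common
neighbour $x'\in I(z,v)\setminus\{z\}$ of $y_1$ and $y_2$. As
$y_3\notin A_z(x')$, we have $x'\ne x$. So $\{z,x,x'\}$ and $\{y_1,y_2,y_3\}$ form
a $K_{3,3}^-$. If there is no such subgraph, then $J\le2$ and $C\le3/2$.

\paragraph{The upper bound $1$}
Suppose $G_L$ has no $K_{2,3}$. By Lemma~\ref{lem:triple}, every core has at most
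two elements. Now decode $f$ to an output $z$ that minimises $b_z$ among the Bayes
outputs for $p$. By \eqref{eq:small} and \eqref{eq:face},
\[
 b=L_z+\sum_{y\in T}s_y\chi_y,\qquad s_y>0,
\]
where $T$ is empty or is the largest core in the chain.

The numbers $\inner{p}{\chi_y}$ for $y\in T$ are non-negative and sum to zero. So
every $y\in T$ is Bayes for $p$. Put $t_y=L(z,y)$. Evaluating the display at $z$
and at $y$ gives $b_y=b_z+t_y-2s_y$. The choice of $z$ then implies $2s_y\le t_y$.
Therefore
\[
 2b-L_z\ \in\ \conv\Big\{L_z+\sum_{y\in T'}t_y\chi_y:\ T'\subseteq T\Big\}.
\]

We check that each listed point belongs to $P$. For $|T'|\le1$ it is $L_z$ or
$L_y$. For $T'=\{y_1,y_2\}$, Lemma~\ref{lem:basic}(d) gives a common neighbour
$x\ne z$ of $y_1$ and $y_2$. It is unique because there is no $K_{2,3}$. We claim
that
\[
 L_x\le L_z+t_{y_1}\chi_{y_1}+t_{y_2}\chi_{y_2}.
\]
If $A_z(v)$ contains both $y_i$, then $x\in I(z,v)$ by Lemma~\ref{lem:basic}(d)
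and uniqueness, so equality holds at $v$. If it contains only $y_1$, then
\[
 L(x,v)\le t_{y_2}+L(y_1,v)=L(z,v)-t_{y_1}+t_{y_2},
\]
and the case of $y_2$ is symmetric. If it contains neither, the claim is the
triangle inequality.

Thus $2b-L_z\in P$, and \eqref{eq:value} gives $\inner{q}{2b-L_z}\ge L^*(q)$ for
all $q$. Rearranging,
\[
 \reg_L(z,q)\le2\big(\inner{q}{b}-L^*(q)\big)\le\reg_{\ell_L}(f,q).
\]
Each lexicographic minimisation above consists of $k$ linear programs. With ties
between outputs broken in a fixed order, both decoders are semialgebraic and hence
measurable.

\paragraph{The lower bounds}
Call a set $Z$ of $m$ outputs \emph{critical} if it has two properties. First,
$Z$ is exactly the set of Bayes outputs for some distribution $q$. Second, for each
$z\in Z$ there is a distribution $q^z$ for which all of $Z\setminus\{z\}$ is Bayes
and $z$ is not.

Given a critical set, put $b=\frac1m\sum_{z\in Z}L_z$ and $f=-b$. By
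Lemma~\ref{lem:LP} and \eqref{eq:value}, every distribution $q'$ satisfies
\[
 \reg_{\ell_L}(f,q')\le\frac2m\sum_{z\in Z}\reg_L(z,q').
\]
Taking $q'=q$ shows that a decoder satisfying \eqref{eq:regret} maps $f$ to some
$z\in Z$. Taking $q'=q^z$ then gives $C\ge m/2$.

It remains to find critical sets of sizes two, three and four. The ends of any
edge $uv$ are critical, as witnessed by $\mu_{uv}$, $\delta_u$ and $\delta_v$. In
the other two cases, a list of pairs denotes the uniform mixture of their pair
distributions. Its Bayes outputs are the intersection of the listed intervals.
These are determined by Lemma~\ref{lem:basic}(e) and the absence of triangles.

For a $K_{2,3}$ with sides $\{u_1,u_2\}$ and $\{v_1,v_2,v_3\}$, the set
$Z=\{u_1,u_2,v_1\}$ is critical. The witnesses are
\begin{gather*}
 q=(u_1u_2,\,v_1v_2,\,v_1v_3),\\
 q^{u_1}=(u_2v_1),\qquad q^{u_2}=(u_1v_1),\qquad q^{v_1}=(u_1u_2,\,v_2v_3).
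\end{gather*}
For a $K_{3,3}^-$ with sides $\{u_1,u_2,u_3\}$ and $\{v_1,v_2,v_3\}$ and missing
edge $u_3v_3$, the set $Z=\{u_1,u_2,v_1,v_2\}$ is critical. With
$\{i,j\}=\{1,2\}$, the witnesses are
\[
 q=(u_1u_2,\,v_1v_2),\qquad
 q^{u_i}=(u_ju_3,\,v_1v_2),\qquad
 q^{v_i}=(u_1u_2,\,v_jv_3).
\]
In both cases no output outside the subgraph is Bayes for $q$, since it would be
adjacent to both $u_1$ and $v_1$. These sets give the lower bounds $1$, $3/2$ and
$2$, which completes the proof of Theorem~\ref{thm:regret}.\qed

\section{Proof for Slack Rescaling}\label{app:slack}
\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Let $u_1,\dots,u_r$ be distinct outputs, with $r\ge2$ and $u_{r+1}=u_1$. The score
differences telescope around this cycle, so every $f$ satisfies
\begin{equation}\label{eq:cycle}
 \sum_{i=1}^r\frac{\ell^{\mathrm s}(f,u_i)}{L(u_{i+1},u_i)}\ \ge\ r .
\end{equation}
If equality holds, then $f$ is optimal for the distribution with
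$q_{u_i}\propto1/L(u_{i+1},u_i)$. The case $r=2$ shows that
$\frac12\ell^{\mathrm s}(f,\cdot)\in P$. It also shows that a consistent decoder
must have $\psi(f)\in I(u,v)$ whenever
$\ell^{\mathrm s}(f,u)+\ell^{\mathrm s}(f,v)=2L(u,v)$.

Suppose $\psi$ is consistent. Below we specify scores on a few outputs and make
all other scores sufficiently negative.

First suppose that $0,1,2,3$ are consecutive vertices of a shortest path. The
scores $f=(-\frac12,0,0,-\frac12)$ have losses $(3,1,1,3)$. They give equality in
\eqref{eq:cycle} for the cycle $(0,2,1,3)$ and for its mirror image. So $f$ is
optimal for both
\[
 q=\tfrac1{14}(3,3,6,2)\qquad\text{and}\qquad q'=\tfrac1{14}(2,6,3,3).
\]
Then $\psi(f)$ is Bayes for their average, which is a positive mixture of
$\mu_{03}$ and $\mu_{12}$. Hence $\psi(f)\in\{1,2\}$. But $2$ is strictly better
than $1$ under $q$, and the reverse holds under $q'$. The graph therefore has
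diameter at most two.

Next suppose that a vertex $w$ is at the same distance $t\in\{1,2\}$ from both
ends of an edge $uv$. On $(u,v,w)$, take the scores $(0,0,0)$ if $t=1$ and
$(0,0,-\frac12)$ if $t=2$. The losses are $(1,1,2t-1)$, so $\psi(f)$ must be a
median of $u,v,w$. This is impossible, because $I(u,v)=\{u,v\}$ and neither point
is a median. Colouring vertices by the parity of their distance to a fixed vertex
now shows that the graph is bipartite. As its diameter is at most two, it is
complete bipartite.

Finally, suppose both sides have at least three vertices, and put score $0$ on a
$K_{3,3}$. All six losses equal $2$, so $\psi(f)$ lies between any two of these
vertices on the same side. It is then at distance one from all six, which is
impossible in a bipartite graph. So the graph is $K_{1,n}$ or $K_{2,n}$.

Conversely, the metrics of these graphs are admissible and have diameter at most
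two. If $f$ is the indicator vector of $z$, then
$\ell^{\mathrm s}(f,\cdot)=2L_z$. Since $\frac12\ell^{\mathrm s}(g,\cdot)\in P$
for every $g$, equation \eqref{eq:value} shows that the least surrogate risk is
$2L^*(q)$. The argument leading to \eqref{eq:pi} therefore applies to
$\ell^{\mathrm s}$ and gives a consistent decoder.
\end{proof}

\end{document}
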